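\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}

\title{Holographic Phase Retrieval without a Gap:\\ Random References and the Optimal High-Photon Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reference design problem asks which known $n\times n$ array, placed directly beside an unknown $n\times n$ specimen, minimizes the phase retrieval error under Poisson shot noise. Both arrays are complex, with entries of modulus at most one. We determine the optimal exponent, over all randomized references and all estimators, in the high-photon regime. With $N_p\ge n^{12}$ photons, the minimax mean squared error per pixel is $n^{2+o(1)}/N_p$. It is attained by a multiscale random reference, drawn without knowledge of the specimen, and a polynomial-time nonlinear algorithm. The guarantee holds for each specimen, in expectation over the reference and the noise. By contrast, Referenced Deconvolution has worst-case error at least $n^4/N_p$ with every reference, and every linear method that is exact on noiseless data loses a power of $n$.
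\end{abstract}

\section{Introduction}

\subsection{Holographic CDI and Reference Design}
In holographic coherent diffraction imaging (CDI), a specimen $X$ is illuminated together with a known reference $R$. A detector counts photons whose mean is proportional to the squared Fourier magnitude of the pair. Barmherzig, Sun, Li, Lane and Cand\`es \cite{BSLLC} formalized this experiment for the layout $[X,R]$, in which two $n\times n$ arrays share an edge. The entries are transmission coefficients, so their moduli are at most one. These authors introduced a linear algorithm, Referenced Deconvolution, and computed its expected error, which is a multiple of $1/N_p$ when $N_p$ photons are expected. They proposed choosing $R$ to minimize this error, and compared the pinhole, slit and block references.

We ask how small the coefficient of $1/N_p$ can be made when both the reference and the algorithm are free.

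Two requirements conflict. To be as bright as the specimen, a reference with bounded entries must occupy many columns. But only its outermost column has a cross-correlation with $X$ that lies wholly clear of the unknown autocorrelation of $X$. A bright reference therefore puts part of its information where the data are quadratic in the unknown. Nor can the quadratic term be treated as a perturbation, since a specimen with a concentrated spectrum may be far brighter than the reference at the frequencies that matter.

\subsection{Recovery Algorithms and Earlier Work}
Linear methods for extended references include HERALDO \cite{HERALDO}, decoding of uniformly redundant arrays \cite{URA}, inversion for customizable references \cite{Martin}, and the dual-reference scheme \cite{Dual}. Masks with a flat spectrum were advocated in \cite{Osherovich}, and uniqueness with a random known background is studied in \cite{Yuan}. Cram\'er--Rao bounds for holography with an external reference wave appear in \cite{Brady,Bouchet}. In that setting the brightness of the reference is not tied to its area, and the conflict above does not arise.

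Closest to our question is the work of Barmherzig and Sun \cite{HoloML}. They observed numerically that maximum likelihood outperforms deconvolution, and that its accuracy hardly changes when the gap between specimen and reference is closed. We know of no earlier theorem that explains this or determines the optimal rate for the layout $[X,R]$ with bounded entries.

\subsection{Our Contributions}
We work in the model of \cite{BSLLC} and measure squared error per pixel.
\begin{itemize}
\item For each $\varepsilon>0$ we construct a random complex reference and a polynomial-time estimator with expected error $O_\varepsilon(n^{2+\varepsilon}/N_p)$, provided $N_p\ge n^{12}$. The specimen is arbitrary but is fixed before the reference is drawn. Nothing is assumed about its smoothness or spectrum (Theorem~\ref{thm:main}).
\item For $N_p\ge n^2$, no reference and no estimator has worst-case error below $n^2/(9N_p)$ (Theorem~\ref{thm:lower}). The proof does not use the position or brightness of the reference. At high photon counts, the lack of a gap and the bound on the entries together cost at most a factor $n^{o(1)}$.
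\item For every reference, fixed or random, the worst-case error of Referenced Deconvolution is at least $n^4/N_p$. That of any affine method exact on noiseless data is at least $n^{2+1/25}/N_p$ for large $n$ (Proposition~\ref{prop:linear}).
\end{itemize}

The main step bounds the expected number of small eigenvalues of the information matrix, in the spirit of Wegner's estimate for random operators \cite{Wegner}. Its mechanism is that perturbations of $X$ which are nearly invisible under two slightly different references must be nearly orthogonal, apart from a few exceptional directions. This was suggested by the complex symmetry of compressed Toeplitz operators \cite{GP}. We also use flat Littlewood polynomials \cite{BBMST}, the Adamyan--Arov--Krein theorem \cite{AAK}, and analytic weights and cutoffs of the kind found in \cite{HS,Kislyakov}.

\subsection{Paper Organization}
Section~\ref{sec:alg} defines the problem, the reference and the algorithm. Section~\ref{sec:error} proves the error bounds, given a one-dimensional eigenvalue estimate, which Section~\ref{sec:wegner} establishes. Section~\ref{sec:disc} discusses what remains open. Two proofs are deferred to the appendices.

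\section{A Multiscale Reference and a Nonlinear Algorithm}\label{sec:alg}

\subsection{The Design Problem}
We identify arrays with polynomials in a row variable $w$ and a column variable $z$, evaluated on the unit circle $\T$. Integrals are normalized, so the $L^2$ norm $\|\cdot\|$ equals the Frobenius norm. Let $\cP_d$ be the polynomials in $z$ of degree less than $d$. The projection $P_{\ge j}$ keeps the powers $z^s$ with $s\ge j$. We put $P_+=P_{\ge0}$ and call its range $H^2$.

Number the columns of $[X,R]$ from right to left, which merely relabels the detector pixels. The composite object and its diffraction pattern are
\[
F=R(w,z)+z^nX(w,z),\qquad Y=Y_X=|F|^2 .
\]
The detector samples $Y$ at pairs of $m$th roots of unity, where $m\ge4n-1$. We write $\avg$ for the mean over this grid, in one or two variables. The noise model of \cite{BSLLC} has independent counts $Z$:
\begin{equation}\label{eq:model}
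\widetilde Y=\frac{m^2}{\tau}Z,\qquad Z\sim\mathrm{Pois}\Big(\frac{\tau Y}{m^2}\Big),\qquad \tau=\frac{N_p}{\|X\|^2+\|R\|^2}.
\end{equation}
An estimator may use $R$, the counts and the scale $\tau$.

\begin{definition}
Let $\mathcal B$ be the set of complex $n\times n$ arrays with entries of modulus at most one. The optimal design error is
\[
\mathcal E(n,m,N_p)=\inf\ \sup_{X\in\mathcal B}\ \frac1{n^2}\,\E\|\widetilde X-X\|^2 .
\]
The infimum is over all distributions of $R$ on $\mathcal B$ and all estimators $\widetilde X$. The expectation is over the reference and the noise.
\end{definition}

Both $|X|^2$ and $|R|^2$ have degree less than $n$ in $z$. Hence
\begin{equation}\label{eq:outer}
P_+(\bar z^nY)=P_+(\bar RX).
\end{equation}
For a function $q$ on the grid, $P_+(\bar z^nq)$ denotes the polynomial formed from its discrete Fourier coefficients at the lags $n,\dots,2n-1$.

\subsection{The Reference}
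By \cite{BBMST}, there are absolute constants $c,C>0$ such that, for every $d\ge3$, some $\ell_d\in\cP_d$ has all $d$ coefficients equal to $\pm1$ and satisfies $c\sqrt d\le|\ell_d|\le C\sqrt d$ on $\T$. Put $\ell_1=1$.

Fix an integer $L\ge1$. In the construction and its analysis, constants may depend on $L$, and $n$ is large in terms of $L$. Set
\[
\beta=\lfloor n^{1/(2L+6)}\rfloor,\qquad W=\beta^{2L+2},\qquad b_i=\beta^{-i}\ell_{\beta^{2i}},\qquad n'=\lceil n/2\rceil .
\]
Then $|b_i|\asymp1$ on $\T$, $b_0=1$, and $\beta^4\le n/W\le C\beta^4$.

\begin{definition}[Multiscale reference]\label{def:ref}
Draw the following independently.
\begin{itemize}
\item For $0\le i\le L$, a number $\alpha_i$ uniform on the square $[0,\beta^i]^2\subset\mathbb C$.
\item A polynomial $g=\sum_{n'\le j<n}g_jz^j$ with i.i.d.\ centered circular Gaussian coefficients, scaled so that $\E|g(z)|^2=s^2\doteq W/\log^8n$ on $\T$.
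\end{itemize}
Condition on the event that $\max_j|g_j|\le1$ and $\|g\|_\infty\le s\log n$. Define
\[
\rho=\ell_W+\sum_{i=0}^L\alpha_ib_i+g,\qquad r=\frac{\ell_{n-n'}}{2L+3},\qquad R(w,z)=r(w)\big(\rho(z)+w^{n'}\big).
\]
\end{definition}

The conditioning event has probability $1-o(1)$ (see Appendix~\ref{app:regular}). The two terms of $R$ occupy disjoint rows, and the coefficients of $\rho$ are at most $1+\sqrt2(L+1)$ in modulus. So $R\in\mathcal B$. On $\T$ we have $|r|\asymp\sqrt n$ and $|\rho|\asymp\sqrt W$.

Each part has its own role. The strip $\ell_W$ determines the columns of $X$ far from the shared edge. The weak term $g$ determines the remaining columns at frequencies where the specimen is dim. The terms $\alpha_ib_i$ do so where it is bright. The term $w^{n'}$ provides a starting point for the algorithm.

\subsection{Deconvolution with One Correction Step}
For $q$ on the grid, let $U=P_+(\bar z^nq)/\bar r$, and let $U_t\in\cP_n$ be its discrete Fourier coefficient at $w^t$. Define an array $\mathcal Lq$ with rows
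\[
(\mathcal Lq)_t=U_{t-n'}\quad(0\le t<n'),\qquad
(\mathcal Lq)_t=U_{t-n'}-P_+\big(\bar\rho\,(\mathcal Lq)_{t-n'}\big)\quad(n'\le t<n).
\]
For $q=Y_X$, identity \eqref{eq:outer} gives $U=P_+(\bar\rho X)+\bar w^{n'}X$. Together with the bounds on $r$ and $\rho$, this shows that
\begin{equation}\label{eq:L}
\mathcal LY_X=X,\qquad \|\mathcal Lq\|^2\le C\avg|q|^2 .
\end{equation}
Let $Q_XH=2\re(\bar Fz^nH)$ be the derivative of $Y_X$ in the direction $H$. The following is a one-step estimator in the sense of Le Cam; see \cite[Section 5.7]{vdV}.

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item Assign each photon to one of two groups by a fair coin. This gives independent data $\widetilde Y',\widetilde Y''$ of the form \eqref{eq:model}, with $\tau/2$ in place of $\tau$.
\item Set $X^0=\mathcal L\widetilde Y'$.
\item Find $H$ by real-linear least squares, minimizing
\[
\avg\frac{|\widetilde Y''-Y_{X^0}-Q_{X^0}H|^2}{Y_{X^0}+n^2}.
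\]
\item Return the projection $\widetilde X$ of $X^0+H$ onto the ball $\|\cdot\|\le n$.
\end{enumerate}
\end{algorithm}

The algorithm uses $m^2$ binomial draws and a number of arithmetic operations polynomial in $m$.

\section{Error Analysis and Comparison}\label{sec:error}
Spaces of arrays and polynomials are now regarded as real Euclidean spaces, and quadratic forms are identified with symmetric operators.

\subsection{Expected Error Bound}
The role of the reference scaling factor of \cite{BSLLC} is taken by the regularized information form
\[
\cI_X(H)=\avg\frac{|Q_XH|^2}{Y_X+n^2}.
\]

\begin{lemma}\label{lem:onestep}
Let $\|X\|\le n$ and $N_p\ge n^{12}$. For every realization of the reference, $\cI_X\succeq cn^{-4}$ and
\[
\E\big[\|\widetilde X-X\|^2\mid R\big]\le\frac C\tau\big(\tr\cI_X^{-1}+n^2\big).
\]
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:L} gives $\mathcal LQ_XH=H$, so $\avg|Q_XH|^2\ge c\|H\|^2$. Since $Y_X\le4n^4$, the first claim follows.

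Note that $\tau\ge n^{10}/2$, and put $e=X^0-X$. The map $\mathcal L$ uses $n^2$ coefficients of $U$. The error in each is a sum of independent centered Poisson variables with weights $O(n^{-1/2}\tau^{-1})$ and total variance $O(n/\tau)$. By the formula for moments in terms of cumulants, its tenth moment is $O((n/\tau)^5)$. Since $\|\rho\|_\infty\le C\sqrt n$, Minkowski's inequality yields
\[
(\E\|e\|^{10})^{1/10}\le Cn^2\tau^{-1/2}.
\]
For a small constant $c_1$, the event $\|e\|>c_1n^{-2}$ thus has probability at most $C(n^8/\tau)^5\le C/\tau$. By Step 4, it contributes $O(n^2/\tau)$ to the error.

Suppose $\|e\|\le c_1n^{-2}$. Since $\|e\|_\infty\le n\|e\|$ on $\T^2$, the weights $Y_{X^0}+n^2$ and $Y_X+n^2$ are comparable. Moreover,
\[
\avg\frac{|(Q_{X^0}-Q_X)H|^2}{Y_X+n^2}\le4\|e\|^2\|H\|^2\le\tfrac14\cI_X(H).
\]
Hence $\cI_{X^0}\succeq c\,\cI_X$. Now $Y_X-Y_{X^0}=-Q_{X^0}e+|e|^2$. Therefore $X^0+H-X$ is the weighted least squares solution for the right-hand side $|e|^2+(\widetilde Y''-Y_X)$.

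The term $|e|^2$ has weighted norm at most $\|e\|^2$. It contributes at most $Cn^4\E\|e\|^4\le Cn^{12}/\tau^2\le Cn^2/\tau$. The other term is independent of $X^0$ and has independent centered entries of variance $2m^2Y_X/\tau$. Its image has covariance at most $C\tau^{-1}\cI_{X^0}^{-1}$. Finally, Step 4 does not increase the error.
\end{proof}

\subsection{Reference Design Optimality}
Each row of the detector poses a one-dimensional problem. Section~\ref{sec:wegner} proves the following bound for it.

\begin{theorem}\label{thm:1d}
Fix $\zeta\in\T$ and $x\in\cP_n$ with $\|x\|\le Cn$. For $\rho$ as in Definition~\ref{def:ref} and $h\in\cP_n$, put
\[
f=x+\bar z^n(\rho+\zeta),\qquad Qh=\bar fh+f\bar h,\qquad \mathcal J(h)=\avg\frac{|Qh|^2}{|x|^2+n}.
\]
Then $\E\tr(\mathcal J+n^{-4})^{-1}\le C'n^{5/(L+3)}(\|x\|^2+n)$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$, $L=\lceil5/\varepsilon\rceil$, $n\ge n_0(\varepsilon)$, $m\ge4n-1$ and $N_p\ge n^{12}$. For every fixed $X$ with $\|X\|\le n$, and in particular for every $X\in\mathcal B$, Algorithm~\ref{alg} with the multiscale reference satisfies
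\[
\frac1{n^2}\E\|\widetilde X-X\|^2\le C_\varepsilon\frac{n^{2+\varepsilon}}{N_p}.
\]
\end{theorem}

\begin{proof}
For each grid value $w$, let $\mathcal J_w$ be the form in Theorem~\ref{thm:1d} for $x_w=X(w,\cdot)/r(w)$ and $\zeta=w^{n'}$. We have $\|x_w\|\le Cn$ and $\avg_w\|x_w\|^2\le Cn$. Also $F(w,\cdot)=r(w)z^nf$ and $Y_X+n^2\le C|r(w)|^2(|x_w|^2+n)$. Put $h_w=H(w,\cdot)\overline{r(w)}/|r(w)|$. Using $\cI_X\succeq cn^{-4}$, we get
\[
\cI_X(H)\ge c\,\avg_w\big(\mathcal J_w(h_w)+n^{-4}\|h_w\|^2\big).
\]
The map $\mathcal U:H\mapsto(h_w)_w$ is an isometry for the averaged norm. For positive definite $A$ we have $(\mathcal U^*A\,\mathcal U)^{-1}\preceq\mathcal U^*A^{-1}\mathcal U$. Taking traces in the real pixel basis, each of the $n$ rows contributes equally, and so
\[
\E\tr\cI_X^{-1}\le Cn\,\avg_w\E\tr(\mathcal J_w+n^{-4})^{-1}\le Cn^{2+\varepsilon}.
\]
Apply Lemma~\ref{lem:onestep} with $\tau\ge N_p/(2n^2)$.
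\end{proof}

The matching lower bound is a standard van Trees argument \cite{GL}.

\begin{theorem}\label{thm:lower}
If $N_p\ge n^2$, then $\mathcal E(n,m,N_p)\ge n^2/(9N_p)$. Consequently, uniformly over $m\ge4n-1$ and $N_p\ge n^{12}$,
\[
\mathcal E(n,m,N_p)=\frac{n^{2+o(1)}}{N_p}.
\]
\end{theorem}

\begin{proof}
Give $X$ independent entries uniform on $\T$. Then $\tau\le N_p/n^2$, and $\tau$ does not depend on $X$. Consider one entry $u=e^{i\phi}$ and its estimate $\tilde u$, which we may assume bounded. Put $\delta^2=\E|\tilde u-u|^2$. Since $|\partial_\phi Y|\le2\sqrt Y$, the score $S$ for $\phi$ satisfies $\E S^2\le4N_p/n^2$. Integration by parts in $\phi$ gives
\[
1-\delta\le\E\re(\tilde u\bar u)=\E\big[\re\big((\tilde u-u)\overline{iu}\big)S\big]\le2\delta\sqrt{N_p}/n .
\]
So $\delta\ge n/(3\sqrt{N_p})$. The second assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Comparison with Linear Recovery}

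\begin{proposition}\label{prop:linear}
Let $R\in\mathcal B$, and let $X$ have independent entries uniform on $\T$.
\begin{enumerate}
\item Whenever Referenced Deconvolution is defined, its expected error per pixel is at least $n^4/N_p$.
\item For large $n$, every estimator that is affine in $\widetilde Y$ and exact on noiseless data from $\mathcal B$ has expected error per pixel at least $n^{2+1/25}/N_p$.
\end{enumerate}
Hence the same bounds hold for the worst-case error under any distribution of $R$.
\end{proposition}

\begin{proof}
An exact affine estimator is unbiased. Let $T$ be its linear part. Averaged over $X$, each entry of $Y$ has mean at least $n^2$, and $\tau\le N_p/n^2$. So the error per pixel is at least
\begin{equation}\label{eq:linrisk}
m^2\|T\|_F^2\;n^2/N_p .
\end{equation}
Referenced Deconvolution extracts $n^2$ Fourier coefficients and applies $M_R^{-1}$, where $M_R$ is triangular with diagonal entries of modulus at most one \cite[Section 2.2]{BSLLC}. Thus $m^2\|T\|_F^2=\|M_R^{-1}\|_F^2\ge n^2$. Appendix~\ref{app:linear} shows that $m^2\|T\|_F^2\ge n^{1/25}$ in general. We have not tried to optimize that exponent.
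\end{proof}

\section{Small Eigenvalues of the Information Form}\label{sec:wegner}
This section proves Theorem~\ref{thm:1d}. We absorb $\zeta$ into $\rho$. We also remove the conditioning in Definition~\ref{def:ref}; restoring it at most doubles the expectation. Fix a small $\gamma>0$, to be chosen last. The notation $a\lessapprox b$ means $a\le C_{L,\gamma}\,n^{C_L\gamma}\,b$, where $C_L$ does not depend on $\gamma$. It absorbs powers of $\log n$.

The argument rests on two identities, valid for $h,h'\in\cP_n$:
\begin{align}
P_+(\bar z^nQh)&=P_+(\bar\rho h),\label{eq:id1}\\
\bar f\,(h\bar h'-\bar hh')&=\bar h'\,Qh-\bar h\,Qh'.\label{eq:id2}
\end{align}
To see the idea, suppose that $h$ and $h'$ are nearly annihilated by $Q$ for the references $\rho$ and $\rho+\Delta$ respectively. By \eqref{eq:id1}, both $\int\bar\rho h\bar h'$ and $\int\overline{(\rho+\Delta)}\,\bar hh'$ are small. By \eqref{eq:id2}, $h\bar h'$ is almost real where the specimen is bright. Subtracting then suggests that $\bar\Delta\int\bar hh'$ is small. A space of limited dimension cannot hold many almost orthogonal vectors, so few values of $\Delta$ can be bad.

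We use two elementary facts.
\begin{itemize}
\item[(F1)] The de la Vall\'ee Poussin kernel $\psi_d$ has degree at most $2d$, reproduces trigonometric polynomials of degree at most $d$, and obeys $|\psi_d(\theta)|\le Cd(1+d|\theta|)^{-2}$ for $|\theta|\le\pi$.
\item[(F2)] If $q\in\cP_d$ and $|q|\asymp1$ on $\T$, then $1/q$ is uniformly within $n^{-10}$ of a trigonometric polynomial of degree at most $d\lceil\log^2n\rceil$. To see this, truncate $1/q=a\bar q\sum_j(1-a|q|^2)^j$, where $a=\|q\|_\infty^{-2}$.
\end{itemize}

\subsection{Weights}
We first replace the noise profile $|x|^2+n$ by a more regular one. Let $K=C\log n$.

\begin{lemma}\label{lem:weight}
There is a polynomial $\cV$, depending only on $x$, whose real part $v$ is positive on the closed disc and has these properties on $\T$.
\begin{enumerate}
\item[(a)] $c(|x|^2+n)\le v\le Cn^3$, $\ \int v\le K(\|x\|^2+n)$, and $|\cV|\le Kv$.
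\item[(b)] $v(\theta)\le C(1+n|\theta-\theta'|)\,v(\theta')$.
\item[(c)] For $V\ge0$, each $P_{\ge j}$ has norm at most $K$ on $L^2(v+V)$ and on $L^2(1/(v+V))$.
\item[(d)] $\mathcal A(h)\doteq\int|Qh|^2/v\le CK^2\mathcal J(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G(z)=\sum_{j=0}^{\lceil\log_2n\rceil}\frac{1+t_jz}{1-t_jz}$ with $t_j=1-2^{-j}$, and put $\cV=G*(|x|^2+n)$. Summing Poisson kernels gives $\re G\asymp(|\theta|+1/n)^{-1}$, and $|G|\le K\re G$. This proves (a) and (b). For the lower bound in (a), use $|x|^2\le|x|^2*|\psi_n|$ and $|\psi_n|\le C\re G$.

For (c), let $p=P_+q$. Analyticity gives $\int(\cV+V)p\,\overline{(q-p)}=0$. Hence
\[
\int(v+V)|p|^2=\re\int(\cV+V)p\bar q\le K\int(v+V)|p||q| .
\]
Now use Cauchy--Schwarz, multiplication by $z^j$, and duality.

For (d), let $q=Qh$, which is real of degree at most $2n-1$. Let $p$ be the Fourier partial sum of $q/v$ of that degree. Then $\int q^2/v=\int qp=\avg qp$. The polynomial $p^2(|x|^2+n)$ is nonnegative and has degree less than $2m$, so its grid mean is at most three times its integral. By (a) and (c), this is at most $CK^2\int q^2/v$. Cauchy--Schwarz on the grid finishes the proof.
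\end{proof}

Until the final step, fix a brightness level $V\in[cn,Cn^3]$. Define
\[
\nu=\frac V{v+V},\qquad \|q\|_\nu^2=\int\nu|q|^2,\qquad \mu=\frac{\|x\|^2+n}V,\qquad
\phi=\frac{\cV}{\cV+V},\qquad D=\frac{V\phi}{\cV+V}.
\]
The functions $\phi$ and $D$ are analytic. They satisfy $|\phi|\le1$, $\int|\phi|\lessapprox\mu$ and $|D|\le\nu|\phi|$. Since $1/D=\cV/V+2+V/\cV$, we have $\re D>0$ everywhere, and
\begin{equation}\label{eq:level}
\re D\ge cK^{-2}\quad\text{where }V\le v\le2V .
\end{equation}
The form $\mathsf T(h,h')=\int\re D\,\re(h\bar h')$ on $\cP_n$ measures mass near brightness $V$. It satisfies
\begin{equation}\label{eq:T}
0\preceq\mathsf T\preceq1,\qquad\tr\mathsf T\lessapprox n\mu .
\end{equation}

\subsection{Frequencies Where the Specimen Is Dim}
Put $\kappa=W/(W+|x|^2)$ and $W'=W\lceil\log^2n\rceil\le n'$.

\begin{lemma}\label{lem:regular}
With probability $1-O(n^{-20})$, the reference $\rho$ is \emph{regular}, meaning that the following hold.
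\begin{enumerate}
\item[(R1)] $\|g\|_\infty\le\sqrt W/\log^3n$.
\item[(R2)] Partition $\T$ into $n$ equal arcs. The set $\Omega=\{|f|\le n^{-\gamma}\sqrt W\}$ occupies at most a fraction $\log^{-2}n$ of each.
\item[(R3)] For all $h\in\cP_{W'}$,
\[
\int\nu\kappa|h|^2\lessapprox\int\frac{\nu|Qh|^2}{W+|x|^2}+\beta^{-2}\|h\|^2 .
\]
\end{enumerate}
\end{lemma}

The proof uses only the randomness of $g$ and is given in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:dim}
Let $\rho$ be regular. For $h\in\cP_n$ and any trigonometric polynomial $p$ of degree at most $n$,
\begin{align}
\int\nu\kappa|h|^2&\lessapprox W^{-1}\|Qh\|_\nu^2+\beta^{-2}\|h\|^2,\label{eq:dim}\\
\sqrt W\int\nu|p|&\lessapprox\int\nu\sqrt\kappa\,|f||p| .\label{eq:divide}
\end{align}
\end{lemma}

\begin{proof}
Write $\rho=\rho_1+g$, so that $\rho_1\in\cP_W$ and $|\rho_1|\asymp\sqrt W$. Write $h=h_0+h_1$ with $h_1=P_{\ge W'}h$. Since $P_+(\bar gh_0)=0$, identity \eqref{eq:id1} gives
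\[
P_+(\bar\rho_1h)=P_+(\bar z^nQh-\bar gh_1).
\]
By (F2), there is $q$ of degree at most $W'$ with $|q\bar\rho_1-1|\le Cn^{-10}$. The degree bound implies $P_{\ge W'}(q\bar\rho_1h)=P_{\ge W'}(qP_+(\bar\rho_1h))$. By Lemma~\ref{lem:weight}(c),
\[
\|h_1\|_\nu\le CK^2W^{-1/2}\big(\|Qh\|_\nu+\|g\|_\infty\|h_1\|_\nu\big)+n^{-9}\|h\| .
\]
By (R1), the term in $h_1$ on the right can be absorbed. So $\|h_1\|_\nu^2$ obeys the bound in \eqref{eq:dim}. Since $|f|^2\le C(W+|x|^2)$,
\[
\int\frac{\nu|Qh_0|^2}{W+|x|^2}\le2W^{-1}\|Qh\|_\nu^2+C\|h_1\|_\nu^2 .
\]
Applying (R3) to $h_0$ proves \eqref{eq:dim}.

Next, $|p|\le|p|*|\psi_n|$. Lemma~\ref{lem:weight}(b) and (R2) give
\[
\int_\Omega\nu|p|\le C\Big(\sup_{\theta'}\int_\Omega\frac{n\,d\theta}{1+n|\theta-\theta'|}\Big)\int\nu|p|\le\frac C{\log n}\int\nu|p| .
\]
Thus at least half of $\int\nu|p|$ comes from outside $\Omega$. There $|f|\ge cn^{-\gamma}\sqrt{W+|x|^2}$, because $|f-x|\le C\sqrt W$. This proves \eqref{eq:divide}.
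\end{proof}

\subsection{Almost Orthogonality}
Changing $\alpha_i$ changes $\rho$ by a multiple of $b_i$. To undo this factor we would like to divide by $b_i$, but $1/b_i$ need not be analytic. The obstruction has small rank.

Recall the Adamyan--Arov--Krein theorem \cite{AAK}. For $\varphi\in L^\infty(\T)$, let $\mathsf H_\varphi h=(1-P_+)(\varphi h)$ on $H^2$. If $\mathsf H_\varphi$ is compact and has at most $k$ singular values greater than $\delta$, then there is $\tilde\varphi$ with $\|\tilde\varphi-\varphi\|_\infty\le\delta$ such that $\mathsf H_{\tilde\varphi}$ has rank at most $k$.

\begin{lemma}\label{lem:aak}
For $0\le i\le L$ there are a function $\chi$ and a subspace $\mathcal K_i\subset\cP_n$, independent of $\rho$, such that
\[
|\chi|\le C\nu,\qquad|b_i\chi-D|\le C/\beta,\qquad\chi h\in H^2\ \text{ for all }h\in\mathcal K_i .
\]
Moreover, $\operatorname{codim}\mathcal K_i\lessapprox\beta^{2i+2}\mu$ and $\mathcal K_0=\cP_n$.
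\end{lemma}

\begin{proof}
For $i=0$ take $\chi=D$. Otherwise let $q$ approximate $1/b_i$ as in (F2), and put $\varphi=\phi q$. Since $\phi$ is analytic,
\[
\|\mathsf H_\varphi\|_{HS}^2=\sum_{j\ge1}j\,|\hat\varphi(-j)|^2\le(\deg q)\|\phi q\|^2\lessapprox\beta^{2i}\mu .
\]
So $\lessapprox\beta^{2i+2}\mu$ singular values exceed $1/\beta$. Take the corresponding $\tilde\varphi$. Set $\chi=\tilde\varphi V/(\cV+V)$ and $\mathcal K_i=\cP_n\cap\ker\mathsf H_{\tilde\varphi}$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $\rho$ be regular, and let $\rho'=\rho+\Delta b_i$ with $0<|\Delta|\le\sqrt W$. Let $Q'$ be the map $Q$ for $\rho'$. If $h,h'\in\mathcal K_i$ are unit vectors with $\|Qh\|_\nu\le\sigma$ and $\|Q'h'\|_\nu\le\sigma$, then
\[
|\mathsf T(h,h')|\lessapprox\frac\sigma{|\Delta|}+\frac1\beta .
\]
\end{lemma}

\begin{proof}
Put $p=h\bar h'-\bar hh'$. By \eqref{eq:id2},
\[
|f||p|\le|h'||Qh|+|h||Q'h'|+C|\Delta||h||h'| .
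\]
Apply \eqref{eq:divide}, Cauchy--Schwarz and then \eqref{eq:dim}. Since $\nu,\kappa\le1$, we obtain
\begin{equation}\label{eq:p}
\sqrt W\int\nu|p|\lessapprox\sigma+|\Delta|\Big(\int\nu\kappa|h|^2\Big)^{1/2}\lessapprox\sigma+\frac{|\Delta|}\beta .
\end{equation}
Because $\chi h'\in H^2$, identity \eqref{eq:id1} gives
\[
\Big|\int\bar\rho h\,\overline{\chi h'}\Big|=\Big|\int\bar z^nQh\,\overline{\chi h'}\Big|\le C\sigma .
\]
In the same way, $|\int\bar\rho'h'\,\overline{\chi h}|\le C\sigma$. Now
\[
\bar\Delta\int\overline{b_i\chi}\,\bar hh'=\int\bar\rho'h'\,\overline{\chi h}-\int\bar\rho h\,\overline{\chi h'}+\int\overline{\rho\chi}\,p .
\]
The last integral is controlled by \eqref{eq:p}, since $|\rho\chi|\le C\sqrt W\nu$. Replacing $b_i\chi$ by $D$ gives
\[
\Big|\int\bar D\,\bar hh'\Big|\lessapprox\frac{\sigma}{|\Delta|}+\frac1\beta .
\]
Finally, $\mathsf T(h,h')=\re\int\bar D\,(\bar hh'+p/2)$. The term in $p$ obeys the same bound, by \eqref{eq:p}, $|D|\le\nu$ and $|\Delta|\le\sqrt W$.
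\end{proof}

\subsection{Counting across Scales}
Let $N(\sigma,\eta)$ be the largest dimension of a real subspace of $\cP_n$ whose unit vectors all satisfy
\[
\|Qh\|_\nu\le\sigma,\qquad\mathsf T(h,h)\ge\eta^2 .
\]
By \eqref{eq:T}, we always have
\begin{equation}\label{eq:trivial}
N(\sigma,\eta)\lessapprox\eta^{-2}n\mu\lessapprox\eta^{-2}\beta^{2L+6}\mu .
\end{equation}

\begin{lemma}\label{lem:step}
For every integer $i\le L$, possibly negative, and all $0<\sigma\le\beta^i$ and $0<\eta\le1$,
\[
\E N(\sigma,\eta)\lessapprox\beta^{2i+2}\mu+n^{-19}+\eta^{-4}\big(\sigma^2\beta^{-2i}+\beta^{-2}\big)\,\E N(C\beta^i/\eta,\eta/2).
\]
\end{lemma}

\begin{proof}
Put $j=\max(i,0)$. Condition on $g$ and on all the coefficients except $\alpha=\alpha_j$. If $i<0$, partition the unit square into squares of side $\beta^i$, and also condition on the one containing $\alpha$. In either case $\alpha$ is now uniform on a square of side $\beta^i$.

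If $\rho$ is regular, choose measurably a subspace attaining $N(\sigma,\eta)$, and let $E_\alpha$ be its intersection with $\mathcal K_j$. Otherwise put $E_\alpha=\{0\}$. Let $P_\alpha$ be the orthogonal projection onto $E_\alpha$, and let $d=\E_\alpha\dim E_\alpha$. By Lemmas~\ref{lem:aak} and~\ref{lem:regular}, the discarded dimensions account for the first two terms of the claim. It remains to bound $d$.

\emph{A common subspace.} Fix any $\alpha^\circ$ in the square, with corresponding $Q^\circ$ and $N^\circ$. Every unit $h\in E_\alpha$ has $\|Q^\circ h\|_\nu\le C_1\beta^i$. Let $\Pi$ be the spectral projection of the form $\|Q^\circ h\|_\nu^2$ onto $[0,(4C_1\beta^i/\eta)^2]$. Then $\|h-\Pi h\|\le\eta/4$.

Let $\Pi'$ be the spectral projection of $\Pi\mathsf T\Pi$ onto $[\eta^2/4,1]$, and let $S$ be the range of $\mathsf T^{1/2}\Pi'$. Then
\[
\dim S\le N^\circ(4C_1\beta^i/\eta,\eta/2),\qquad\|\mathsf T^{1/2}(\Pi-\Pi')h\|\le\eta/2 .
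\]
So $\mathsf T^{1/2}h$ has norm at least $\eta$ and lies within $3\eta/4$ of $S$. Its projection onto $S$ has norm at least $\eta/4$. With $\Sigma=\E_\alpha\mathsf T^{1/2}P_\alpha\mathsf T^{1/2}$, it follows that
\begin{equation}\label{eq:gram}
\eta^2d/16\le\tr(P_S\Sigma)\le\sqrt{\dim S}\,\|\Sigma\|_F .
\end{equation}

\emph{The Gram matrix.} Let $\alpha'$ be an independent copy of $\alpha$. By Lemma~\ref{lem:pair} and $\mathsf T\preceq1$,
\[
\|\Sigma\|_F^2=\E_{\alpha,\alpha'}\|P_\alpha\mathsf TP_{\alpha'}\|_F^2\lessapprox\E_{\alpha,\alpha'}\Big[\dim E_\alpha\Big(\min\Big\{1,\frac{\sigma^2}{|\alpha-\alpha'|^2}\Big\}+\beta^{-2}\Big)\Big].
\]
Increase $\sigma$ to $\max(\sigma,\beta^{i-1})$ and integrate over $\alpha'$ in polar coordinates. Since $\alpha'$ ranges over a two-dimensional set, this costs only a logarithm:
\[
\|\Sigma\|_F^2\lessapprox d\,(\sigma^2\beta^{-2i}+\beta^{-2}).
\]
With \eqref{eq:gram}, we get $d\lessapprox\eta^{-4}(\sigma^2\beta^{-2i}+\beta^{-2})\dim S$. Average over $\alpha^\circ$ and over the conditioned variables.
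\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
Let $\eta=\log^{-2}n$. We first show that
\begin{equation}\label{eq:count}
\E N(\sigma,\eta)\lessapprox\beta^8\sigma^2\mu+n^{-19}\qquad\text{for }\sigma\ge n^{-2}.
\end{equation}
Choose $i_0$ with $\beta^{i_0-2}<\sigma\le\beta^{i_0-1}$. If $i_0>L$, then \eqref{eq:trivial} suffices. Otherwise start from $(\sigma_{i_0},\eta_{i_0})=(\sigma,\eta)$ and put $(\sigma_{i+1},\eta_{i+1})=(C\beta^i/\eta_i,\eta_i/2)$ for $i_0\le i\le L$.

There are $O(L)$ steps. Hence $\eta_i\asymp\eta$ and $\sigma_i\le C\beta^{i-1}\log^2n\le\beta^i$. For $u_i=\E N(\sigma_i,\eta_i)$, Lemma~\ref{lem:step} and \eqref{eq:trivial} give
\[
u_i\lessapprox\beta^{2i+2}\mu+n^{-19}+\beta^{-2}u_{i+1},\qquad u_{L+1}\lessapprox\beta^{2L+6}\mu .
\]
Downward induction yields $u_i\lessapprox\beta^{2i+4}\mu+n^{-19}$, which proves \eqref{eq:count}.

Now let $\lambda\ge n^{-4}$, and let $E$ be the span of the eigenvectors of $\mathcal A$ with eigenvalue at most $\lambda$. Let $V$ run over $O(\log n)$ powers of two whose intervals $[V,2V]$ cover the range of $v$. Write $\mathsf T_V$ and $N_V$ for the corresponding objects.

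By \eqref{eq:level}, $\sum_V\mathsf T_V\succeq cK^{-2}$. So for some $V$, the compression of $\mathsf T_V$ to $E$ has trace at least $2\eta^2\dim E$. Since $\mathsf T_V\preceq1$, at least $\eta^2\dim E$ of its eigenvalues are at least $\eta^2$. On $E$ we also have $\|Qh\|_\nu^2\le V\mathcal A(h)\le V\lambda\|h\|^2$. Therefore $\dim E\le\eta^{-2}\sum_VN_V(\sqrt{V\lambda},\eta)$. As $V\mu=\|x\|^2+n$, estimate \eqref{eq:count} gives
\[
\E\,\#\{\text{eigenvalues of }\mathcal A\text{ at most }\lambda\}\lessapprox\beta^8\lambda\,(\|x\|^2+n).
\]
Divide by $\lambda$ and sum over dyadic $\lambda\in[n^{-4},1]$. Eigenvalues above one contribute at most $2n$ to the trace of the inverse. By Lemma~\ref{lem:weight}(d),
\[
\E\tr(\mathcal J+n^{-4})^{-1}\lessapprox\beta^8(\|x\|^2+n).
\]
Finally, $\beta^8\le n^{4/(L+3)}$. Choose $\gamma$ so that the hidden power of $n$ is at most $n^{1/(L+3)}$.
\end{proof}

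\section{Discussion}\label{sec:disc}
At high photon counts, one distribution of references serves all bounded specimens at the optimal worst-case rate, up to a factor $n^\varepsilon$. It needs neither a gap nor prior knowledge of the specimen's spectrum. To reach this rate, the algorithm uses the part of the autocorrelation that deconvolution discards. This gives theoretical support to the observations in \cite{HoloML}, although for a different reference and photon regime.

The result has three limitations. First, we need $N_p\ge n^{12}$. This condition enters only through Lemma~\ref{lem:onestep}, and we do not know whether the rate persists down to $N_p\approx n^2$. Second, the guarantee is for each specimen, on average over the reference. We do not show that a single realization works for all specimens at once. Third, the reference has continuously varying complex entries, so binary masks are not covered. The construction is asymptotic, and we have not tested it at practical image sizes. Whether the factor $n^{o(1)}$ can be removed also remains open.

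\appendix

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
Condition on all the $\alpha_i$, and write $f=f_0+\bar z^ng$. Then $|f_0|^2\le C(W+|x|^2)$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $d$ is at most twice its maximum on a suitable grid of $O(d)$ points.

\emph{(R1).} Gaussian tails and a union bound give $\|g\|_\infty\le s\log n$, except with probability $O(ne^{-c\log^2n})$. Each $g_j$ has variance $O(\beta^{-4})$, so the conditioning event in Definition~\ref{def:ref} has probability $1-o(1)$ as well.

\emph{(R2).} Fix an arc $I$ of normalized length $1/n$ and an integer $d$, and put $\delta=\log^{-2}n$. Call a tuple in $I^d$ separated if its points are at mutual distance at least $\delta/(4dn)$. If $|\Omega\cap I|>\delta/n$, choosing points one at a time shows that the separated tuples in $(\Omega\cap I)^d$ have measure at least $(\delta/2n)^d$.

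Consider a separated tuple $(z_1,\dots,z_d)$, and put $k=\lfloor n/(4d)\rfloor$. The exponents of $g$ contain $k$ disjoint progressions of length $d$ and step $k$. The nodes $z_l^k$ are $c_d\delta$-separated, so their Vandermonde matrix has smallest singular value at least $c_d\delta^d$. Summing over the progressions shows that $(g(z_l))_l$ has covariance at least $c_d\delta^{2d}s^2$.

By the bound on the Gaussian density, the tuple lies in $\Omega^d$ with probability at most $(\log n)^{C_d}n^{-2\gamma d}$. Fubini's theorem, Markov's inequality and a union bound over the arcs show that (R2) fails with probability at most $(\log n)^{C_d'}n^{1-2\gamma d}$. Take $d\ge11/\gamma$.

\emph{(R3).} Put $a=\nu/(W+|x|^2)$. We have
\[
|Qh|^2=2|f|^2|h|^2+2\re(\bar f^2h^2),\qquad\E|Qh|^2\ge2s^2|h|^2 .
\]
Let $\xi$ be either $a(|f|^2-\E|f|^2)$ or $a(\bar f^2-\E\bar f^2)$. For any deterministic $\psi$,
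\[
\E\Big|\int\xi\psi\Big|^2\le\frac{C\|\psi\|^2}n .
\]
For the part linear in $g$, this follows from Bessel's inequality and $sa|f_0|\le C$. For the quadratic part, the covariance kernel is bounded by $2W^{-2}|\E g(z)\overline{g(z')}|^2$. Its integral in either variable is $O(1/n)$, and Schur's test applies.

Take for $\psi$ the translates of $\psi_{2W'}$, whose squared norm is $O(W')$. A polynomial of degree two in Gaussian variables exceeds $t$ times its $L^2$ norm with probability at most $Ce^{-ct}$. With $t=\log^2n$ and a union bound, we obtain
\[
\|\xi*\psi_{2W'}\|_\infty\le C\log^2n\,\sqrt{W'/n}\lessapprox\beta^{-2},
\]
except with probability $O(n^{-20})$. For $h\in\cP_{W'}$, both $|h|^2$ and $h^2$ are reproduced by $\psi_{2W'}$. So, simultaneously for all such $h$, the integral $\int a|Qh|^2$ differs from its mean by $\lessapprox\beta^{-2}\|h\|^2$. The mean is at least $2\log^{-8}n\int\nu\kappa|h|^2$. \qed

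\section{Completion of the Proof of Proposition~\ref{prop:linear}}\label{app:linear}
Exactness is a polynomial identity in $X$. Its quadratic part shows that $T$ annihilates every $|X|^2$, and hence every real trigonometric polynomial of degree less than $n$ in each variable. Its linear part then shows that $q\mapsto T(2\re(z^nq))$ is a real-linear left inverse of $M:X\mapsto P_+(\bar RX)$. The pseudoinverse has the least Frobenius norm among left inverses, so $m^2\|T\|_F^2\ge\|M^\dagger\|_F^2$.

Suppose, for a contradiction, that $\|M^\dagger\|_F^2\le\Lambda\doteq n^{1/25}$. For a matrix $A$, write $|A|=\|A\|_F/\sqrt n$, and let $s_1(A)\ge s_2(A)\ge\cdots$ be its singular values.

\emph{Analytic left inverses.} Let $R_j(w)$ be the $j$th column of $R$. Let $A_j$ be the $(2n-1)\times n$ matrix of multiplication by $\bar R_j/\sqrt n$, so that $|A_j|\le1$. Put $A(z)=\sum_jA_jz^j$. The block rows of $\sqrt nM^\dagger$ are the coefficients of matrix polynomials $G_j$ with
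\[
G_jA\equiv z^jI\pmod{z^n},\qquad\sum_j\int|G_j|^2\le\Lambda .
\]
For a large constant $C_0$, choose $J\in[C_0\Lambda^4,2C_0\Lambda^4]$ with $\int|G_J|^2\le2/(C_0\Lambda^3)$. Choose also $k\le n/\log n$ with $\int|G_k|^2\le\Lambda\log n/n$.

On the disc $|z|\le\varrho\doteq1-10\log n/n$, the remainders $E_j=G_jA-z^jI$ have norm $O(n^{-7})$. Replacing $G_j$ by $G_j-E_j(G_0A)^{-1}G_0$ changes it by $O(n^{-5})$ and makes $G_jA=z^jI$ exact on this disc. Put $B=G_J-z^JG_0$, and let $\Gamma$ be $G_0$ stacked on $B$. Then $G_0A=I$ and $BA=0$.

\emph{Choice of a point.} Take $z_0$ uniform on $|z|=1-1/J$. Then $\E|A(z_0)|^2\le J$. The function $\log\det G_0G_0^*$ is subharmonic. It is nonnegative at $0$, because $G_0(0)A_0=I$ and $|A_0|\le1$. So the nonnegative quantity
\[
|G_0|^2/\Lambda-n^{-1}\log\det(G_0G_0^*/\Lambda)
\]
has mean at most $2+\log\Lambda$ at $z_0$. With probability at least $1/2$, it is at most twice this. By further applications of Markov's inequality, we can fix $z_0$ such that
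\[
\det\big(G_0(z_0)G_0(z_0)^*\big)^{1/n}\ge c/\Lambda,\qquad|A(z_0)|^2\le CJ,
\]
and such that the Poisson integrals at $z_0$ of $|G_0|^2$, $|G_J|^2$ and $|G_k|^2$ over $|z|=\varrho$ are at most $C\Lambda$, $C/(C_0\Lambda^3)$ and $C\Lambda\log n/n$. These integrals also bound the values at $z_0$. The constants $c,C$ here do not depend on $C_0$.

\emph{Two bounds.} Let $l=\lfloor n/4\rfloor$ and $\Theta(z)=\prod_{i\le n+l}s_i(\Gamma(z))$. At $z_0$, the bounds on the determinant and on $|G_0|$ imply $s_{2l}(G_0)\ge c\Lambda^{-3/2}$, by the arithmetic--geometric mean inequality. Also $s_{l+1}(G_J)\le2|G_J|$. For large $C_0$, Weyl's inequality gives $s_l(B)\ge c\Lambda^{-3/2}$. The matrix $\Gamma$ is block triangular with respect to the range of $A$ and its orthogonal complement. Hence
\[
\Theta(z_0)\ge\det(A^*A)^{-1/2}\,s_l(B)^l\ge(CJ)^{-n/2}(c\Lambda^{-3})^{l/2}.
\]

On $|z|=\varrho$ we have $|A^\dagger|\le\varrho^{-k}|G_k|\le C|G_k|$. On the range of $A$, which has codimension $n-1$, the matrix $\Gamma$ acts as $A^\dagger$. So $s_{n+i}(\Gamma)\le s_i(A^\dagger)$, and $\Theta\le|\Gamma|^n(C|G_k|)^l$ on this circle. Now $\log\Theta=\log\|\wedge^{n+l}\Gamma\|$ is subharmonic. By Jensen's inequality,
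\[
\Theta(z_0)\le(C\Lambda)^{n/2}(C\Lambda\log n/n)^{l/2}.
\]
Comparing the two bounds gives $\Lambda^{24}\ge cn/\log n$, which is false for large $n$. \qed

\end{document}
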